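# Private Learning of Large-Margin Balls Is Equivalent to Sketching the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the normed spaces in which a large-margin ball can be learned with differential privacy from a number of examples independent of the dimension. Without privacy, this is possible in every norm. With privacy, whether pure or approximate, it is possible exactly when the norm has distance sketches of constant size and constant approximation. For every symmetric norm we also give efficient algorithms, and lower bounds that match them up to logarithmic factors. For $\ell_p^d$ with $p\ge2$, the sample complexity is roughly $d^{1/2-1/p}/\varepsilon$ under approximate privacy and $d^{1-2/p}/\varepsilon$ under pure privacy.

## 1 Introduction

Many classifiers label a point by measuring its distance to a prototype. The easiest way to train one is to store a training example as the prototype. If the examples are medical records or face embeddings, publishing this classifier publishes someone's data.

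*Differential privacy (DP)* (Dwork et al., 2006) rules out such learners, usually at a cost that grows polynomially with the dimension. A margin can remove this cost. In Euclidean space, large-margin halfspaces can be learned privately from a number of examples that does not depend on the dimension (Nguyễn et al., 2020). However, data are often compared in other norms, such as an $\ell_p$ norm, the nuclear norm, or the earth mover's distance. *In which norms does a margin make private learning dimension-free?*

We answer this question for *large-margin balls*. There is an unknown center $z$ in a normed space $X=(\mathbb R^d,\|\cdot\|)$. Positive examples lie within distance $1$ of $z$, and negative examples lie at distance at least $\kappa$, the *margin ratio*. When $\kappa>3$, this problem is learnable without privacy in every metric space (Ashlagi et al., 2026), because the ball of radius $2$ around any positive example is a perfect classifier. Any dependence on the dimension is therefore caused by privacy.

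Existing lower bounds do not answer the question. Privately locating the center requires $\mathrm{poly}(d)$ examples even in Euclidean space (Peter et al., 2024), but a classifier need not reveal the center. Arguments from communication complexity apply to arbitrary classifiers, but only under pure privacy (Feldman and Xiao, 2014). To our knowledge, the question for approximate privacy was open even in $\ell_4$.

### 1.1 Results

Our main result is a characterization. Fix the error and the failure probability at $1/10$. For any family of finite-dimensional normed spaces, the following are equivalent.

1. For some constants $\kappa$ and $n$, every space has a $(1,\frac1{200n})$-DP learner for ratio $\kappa$ that uses $n$ examples.
2. The same holds with $(1,0)$-DP.
3. The spaces have distance sketches of constant size and constant approximation.
4. The spaces embed linearly into $\ell_{3/4}$ with constant distortion.

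The equivalence of 3 and 4 is due to Indyk (2006) and Andoni et al. (2015). That 4 implies 2 follows by standard techniques (Theorem 3). The main new step is that 1 implies 3 (Theorem 4). Quantitatively, if $c(X)$ is the least distortion in item 4, then for every $X$ and every $\varepsilon\le1$,
$$\inf\ \kappa\,(1+\varepsilon n)^2=\Theta(c(X)),$$
where the infimum is over all $(\varepsilon,\frac1{200n})$-DP learners and the constants are universal. The restriction on $\delta$ is necessary up to a constant, since publishing a few random examples gives a learner with $\delta=O(1/n)$ in every norm.

It follows that no constant margin ratio makes private learning dimension-free for the nuclear norm, for the earth mover's distance, or for $\ell_p$ with $p>2$.

Our second result gives the sample complexity of every *symmetric* norm, meaning one that is invariant under permutations and sign changes of the coordinates. Let $\varphi(k)$ be the norm of a vector with $k$ ones and $d-k$ zeros, and set
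$$\Lambda=\max_{1\le k\le l\le d}\ \frac{\varphi(k)/\sqrt k}{\varphi(l)/\sqrt l}.$$
The sample complexity is roughly $\Lambda/\varepsilon$ under approximate privacy and $\Lambda^2/\varepsilon$ under pure privacy. Both rates are achieved in polynomial time.

| Norm on $\mathbb R^d$ | $(\varepsilon,\delta)$-DP | $(\varepsilon,0)$-DP |
|---|---|---|
| Any symmetric norm | $\Lambda/\varepsilon$ | $\Lambda^2/\varepsilon$ |
| $\ell_p$, $1\le p\le2$ | $1/\varepsilon$ | $1/\varepsilon$ |
| $\ell_p$, $2\le p\le\infty$ | $d^{1/2-1/p}/\varepsilon$ | $d^{1-2/p}/\varepsilon$ |
| Sum of the $k$ largest magnitudes | $\sqrt{d/k}/\varepsilon$ | $d/(k\varepsilon)$ |

*Table 1: Upper and lower bounds (Theorems 1 and 5) for constant $\kappa\ge100$ and $\delta\le\varepsilon/\sqrt d$. They match up to a factor of $\mathrm{polylog}(d,1/\varepsilon)$, and of $\mathrm{polylog}(1/\delta)$ when $\delta>0$.*

For norms that are not symmetric, we do not determine the exact sample complexity at a fixed $\kappa$.

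The characterization is proved by turning a private learner into a locality-sensitive hash function. The natural attempt is to hash $z$ to the classifier learned from a sample placed at $z$. This fails because an approximately private learner may simply publish a point that occurs many times. We instead perturb the examples by combinations of about $(\varepsilon n)^2$ short vectors, with coefficients taken from a fingerprinting code. Privacy then prevents the output from registering a shift by one more short vector, while accuracy forces it to register a long shift.

### 1.2 Related Work

Nguyễn et al. (2020) learn Euclidean large-margin halfspaces by applying a random projection and then, for pure privacy, running the exponential mechanism over a net. Bassily et al. (2022) extend dimension-free margin guarantees to shift-invariant kernels. Section 4 uses this template with the stable projections of Indyk (2006) and the random features of Rahimi and Recht (2007). Andoni et al. (2023) give dimension-free private algorithms for counting Euclidean near neighbors. Corollary 6 limits the norms to which such results can extend.

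Pure private learning is characterized by representation dimension (Beimel et al., 2013) and by one-way communication (Feldman and Xiao, 2014). The implication from item 2 to item 4 essentially follows from these works and Andoni et al. (2015). For general concept classes, approximate privacy can be unboundedly cheaper than communication (Feldman and Xiao, 2014), so item 1 needs a different argument.

For total binary classes, approximate private learnability is equivalent to finite Littlestone dimension (Alon et al., 2019; Bun et al., 2020), and Yu et al. (2026) characterize the sample complexity. Margin classes are *partial* classes, to which these results do not apply. Moran et al. (2026) used random graphs to construct a partial class of Littlestone dimension one that is not privately learnable, and Yu et al. describe another such construction, due to D'Ambrosio. Our results give a natural example: balls in the sequence space $\ell_p$, for any $p>2$ and $\kappa>3$.

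Our lower bounds use the fingerprinting method (Tardos, 2003; Bun et al., 2014) in its score form (Cai et al., 2023). Hiding one short vector in a sum of many is an idea from sketching lower bounds (Bar-Yossef et al., 2004; Andoni et al., 2015). Bun et al. (2023) applied correlated sampling to private algorithms in order to make them replicable. The sketch in Section 3 combines subsampling (Indyk and Woodruff, 2005) with CountSketch (Charikar et al., 2002), as in the streaming algorithm of Błasiok et al. (2017) for symmetric norms. The parameter $\Lambda$ is a variant of their maximum modulus of concentration.

## 2 Preliminaries

### 2.1 Learning Balls

Let $\kappa>1$. A distribution $\mathcal D$ over $\mathbb R^d\times\{\pm1\}$ has *ratio $\kappa$* if there is a center $z$ such that, almost surely, $\|x-z\|\le1$ when $y=+1$ and $\|x-z\|\ge\kappa$ when $y=-1$. Any other known radius can be rescaled to $1$. The error of a classifier $h$ is $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

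**Definition 2.1.** An algorithm is an *$(\alpha,\beta,\kappa)$-learner for $X$ with sample complexity $n$* if, for every $\mathcal D$ with ratio $\kappa$, it maps $S\sim\mathcal D^n$ to a classifier $h:\mathbb R^d\to\{\pm1\}$ that has error at most $\alpha$ with probability at least $1-\beta$.

The classifier need not be a ball. Our lower bounds use only finitely supported distributions.

### 2.2 Norms and Sketches

Let $c(X)$ be the infimum of the numbers $D$ for which some linear map $\Phi:\mathbb R^d\to\mathbb R^k$, with $k$ arbitrary, satisfies $\|u\|/D\le\|\Phi u\|_{3/4}\le\|u\|$ for all $u$.

A *sketch of size $s$ and approximation $D$* is a random map $\mathrm{sk}:\mathbb R^d\to\{0,1\}^s$, which may use countably many shared random bits, together with a decision rule. For some $r>0$ and every pair $x,x'$, the rule must distinguish $\|x-x'\|\le r$ from $\|x-x'\|>Dr$ with probability at least $0.9$, given $\mathrm{sk}(x)$ and $\mathrm{sk}(x')$.

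**Lemma 1** (Andoni et al., 2015, Theorem 1.2 and Corollaries 1.5 and 1.6)**.** *If $X$ has a sketch of size $s$ and approximation $D$, then $c(X)=O(sD)$. For the nuclear norm on $k\times k$ matrices, $sD=\Omega(\sqrt k/\log k)$. For the earth mover's norm on the $k\times k$ grid, $sD$ is unbounded as $k\to\infty$.*

We scale symmetric norms so that $\varphi(1)=1$. They are monotone in the magnitudes of the coordinates and satisfy $\|u\|_\infty\le\|u\|\le\|u\|_1$. We write $u^*_l$ for the $l$-th largest magnitude in $u$, with $u^*_l=0$ if there are fewer than $l$ entries. Monotonicity gives $u_l^*\le\|u\|/\varphi(l)$.

### 2.3 Differential Privacy

**Definition 2.2** (Dwork et al., 2006)**.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ that differ by replacing one example.

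Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/2$.

**Lemma 2** (see Dwork and Roth, 2014)**.**

1. *Privacy is preserved under post-processing. Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a count is $(\varepsilon,0)$-DP.*
2. *Given a finite set $\mathcal W$ and a utility of sensitivity $1$, the exponential mechanism of McSherry and Talwar is $(\varepsilon,0)$-DP. With probability at least $1-\beta$, its output has utility within $\frac2\varepsilon\ln(|\mathcal W|/\beta)$ of the maximum.*
3. *Privacy parameters add under composition. Moreover, $m$ algorithms that are each $(\varepsilon/\sqrt{8m\ln(1/\delta)},0)$-DP are together $(\varepsilon,\delta)$-DP.*

## 3 An Efficient Private Algorithm for Symmetric Norms

The algorithm sketches each example into about $\Lambda^2$ real numbers and releases a private median of each coordinate over the positive examples. We first define the sketch and the classifier.

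Let $K=\{1,2,4,\dots\}\cap[d]$ and $\beta_0=\alpha\beta/4$, and set
$$\sigma=\frac1{16|K|},\qquad \Delta=\frac\sigma d,\qquad G=\left\lceil\frac{6d}{\beta_0}\right\rceil,\qquad T=\left\lceil300\ln\frac{16nd^2}{\beta_0}\right\rceil,$$
$$W=T\Lambda^2(1+\ln d),\qquad B=\left\lceil\frac{200W}{\sigma^2}\right\rceil.$$

**The sketch.** Tile $\mathbb R^d$ by cubes of side $G$, with a uniformly random shift. Let $\mathrm{cell}(x)\in\mathbb Z^d$ index the cube containing $x$, and let $x^\circ\in[0,G)^d$ be the position of $x$ inside it. Draw $\zeta$ uniformly from $[0,1)^d$, and let $s_0(x)$ be $G$ times the fractional part of $\langle\zeta,\mathrm{cell}(x)\rangle$.

For each $k\in K$, form $I_k\subseteq[d]$ by keeping each index independently with probability $\min\{1,T/k\}$. For each $k\in K$ and each *row* $t\in[T]$, draw uniformly random functions $g_{k,t}:[d]\to[B]$ and $\chi_{k,t}:[d]\to\{\pm1\}$. Define
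$$(Au)_{k,t,j}=\sum_{l\in I_k:\ g_{k,t}(l)=j}\chi_{k,t}(l)\,u_l .$$
The sketch is $s(x)=(s_0(x),Ax^\circ)\in[-dG,dG]^m$, where $m=1+|K|TB=O(\Lambda^2T^2\log^4(2d))$.

**The classifier.** Given $q\in\mathbb R^m$, the classifier $h_q$ outputs $-1$ if $|s_0(x)-q_0|>\Delta$. Otherwise, for each $k\in K$ and $l\in I_k$, it computes
$$\hat u_{k,l}=\operatorname{median}_{t\in[T]}\ \chi_{k,t}(l)\cdot(s(x)-q)_{k,t,g_{k,t}(l)} .$$
Let $a_k$ be the $\min\{k,T\}$-th largest magnitude in $(\hat u_{k,l})_{l\in I_k}$, and let $J_k=\{l:k/2<l\le k\}$. The classifier outputs $+1$ if and only if $\|\sum_{k\in K}a_k\mathbf 1_{J_k}\|\le15$.

> **Algorithm 1:** $\mathcal A_{\alpha,\beta,\varepsilon,\delta}(S)$
>
> 1. Let $x_1,\dots,x_{n_+}$ be the positive examples. If $n_++\mathrm{Lap}(2/\varepsilon)<\alpha n/2$, return the constant $-1$.
> 2. Draw the sketch $s$.
> 3. Set $\varepsilon_0=\varepsilon/(2m)$ if $\delta=0$, and $\varepsilon_0=\varepsilon/\sqrt{32m\ln(1/\delta)}$ otherwise.
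> 4. For each coordinate $b$, choose $q_b$ from $\mathcal W=\Delta\mathbb Z\cap[-dG,dG]$ by the exponential mechanism with parameter $\varepsilon_0$ and utility
> $$\min\big\{\#\{i:s_b(x_i)\ge q_b-\Delta\},\ \#\{i:s_b(x_i)\le q_b+\Delta\}\big\}.$$
> 5. Return $h_q$.

Call $q$ *valid* if every coordinate has utility at least $n_+/3$. A valid $q$ need not be the sketch of any point. The next lemma, proved in Appendix A, shows that it can nevertheless stand in for the sketch of the center.

**Lemma 3.** *Fix $z$, points $x_1,\dots,x_{n_+}$ within distance $1$ of $z$ with $1\le n_+\le n$, and a test point $x$. With probability at least $1-\beta_0$ over the sketch, every valid $q$ has $h_q(x)=+1$ if $\|x-z\|\le1$, and $h_q(x)=-1$ if $\|x-z\|\ge100$.*

**Theorem 1** (Sample complexity)**.** *For every symmetric norm and every $\kappa\ge100$, Algorithm 1 is an $(\alpha,\beta,\kappa)$-learner with sample complexity*
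$$n=\frac{\Lambda\sqrt{\log(1/\delta)}}{\alpha\varepsilon}\cdot\mathrm{polylog}\left(\frac d{\alpha\beta\varepsilon}\right)\ \text{ if }\delta>0,\qquad n=\frac{\Lambda^2}{\alpha\varepsilon}\cdot\mathrm{polylog}\left(\frac d{\alpha\beta\varepsilon}\right)\ \text{ if }\delta=0.$$

*Proof.* Since $m$ depends only polylogarithmically on $n$, and $\Lambda\le\sqrt d$, we can choose $n$ of the stated size with
$$\alpha n\ge\frac{48}{\varepsilon_0}\ln\frac{4m|\mathcal W|}\beta.$$
Each of the following statements then fails with probability at most $\beta/4$.

1. The Laplace noise has magnitude at most $\alpha n/4$.
2. If $\Pr[y=+1]>\alpha$, then $n_+\ge3\alpha n/4$. This is a Chernoff bound.
3. If $n_+\ge\alpha n/4$, then $q$ is valid. Indeed, the grid point nearest a true median has utility at least $n_+/2$. By Lemma 2 and a union bound, every coordinate loses at most $\alpha n/24\le n_+/6$.
4. If $n_+\ge1$, the test points for which the conclusion of Lemma 3 fails have $\mathcal D$-mass at most $\alpha$. Their expected mass is at most $\beta_0$, so this is Markov's inequality.

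Suppose all four hold. If the algorithm stops in its first step, statements 1 and 2 give $\Pr[y=+1]\le\alpha$, so the constant classifier is accurate. Otherwise $n_+\ge\alpha n/4$, and statements 3 and 4 give $\mathrm{err}_{\mathcal D}(h_q)\le\alpha$. ∎

**Theorem 2** (Privacy guarantee)**.** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* The noisy count is $(\varepsilon/2,0)$-DP. Fix the sketch, which is independent of the data. Each utility has sensitivity $1$, so $q$ is $(\varepsilon/2,\delta)$-DP by Lemma 2. Composition and post-processing complete the proof. ∎

Training and prediction take $\mathrm{poly}(n,d,1/\alpha,1/\beta)$ operations on real numbers and evaluations of the norm.

## 4 A Pure Private Algorithm for General Norms

Let $\kappa>2c(X)$, and fix a linear map $\Phi:\mathbb R^d\to\mathbb R^k$ with $\frac2\kappa\|u\|\le\|\Phi u\|_{3/4}\le\|u\|$. A standard $\frac34$-stable random variable has characteristic function $\exp(-|t|^{3/4})$.

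> **Algorithm 2:** $\mathcal B_{\alpha,\beta,\varepsilon}(S)$
>
> 1. Set $m=\lceil800\ln(32/(\alpha\beta))\rceil$. Draw $Z_1,\dots,Z_m\in\mathbb R^k$ with independent standard $\frac34$-stable entries.
> 2. For $q\in\frac{2\pi}{100}\{0,\dots,99\}^m$, let $h_q(x)=+1$ if and only if $\frac1m\sum_j\cos(\langle Z_j,\Phi x\rangle-q_j)\ge0.28$.
> 3. Return the $h_q$ chosen by the exponential mechanism with parameter $\varepsilon$, where the utility is minus the number of mistakes on $S$.

**Theorem 3** (Sample complexity and privacy)**.** *For every $X$ and every $\kappa>2c(X)$, Algorithm 2 is an $(\varepsilon,0)$-DP $(\alpha,\beta,\kappa)$-learner with sample complexity $O\big(\frac1{\alpha\varepsilon}\log\frac2{\alpha\beta}\big)$.*

*Proof.* The candidates are independent of the data, so privacy follows from Lemma 2.

Let $z$ be the center. For every $x$,
$$\mathbb E\cos\langle Z_j,\Phi(x-z)\rangle=\exp\left(-\|\Phi(x-z)\|_{3/4}^{3/4}\right).$$
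This is at least $e^{-1}>0.367$ for positive $x$, and at most $e^{-2^{3/4}}<0.187$ for negative $x$. By Hoeffding's inequality, the average over $j$ is within $0.05$ of its mean except with probability $2e^{-m/800}\le\alpha\beta/16$.

Choose $q^*_j$ within $\pi/100<0.032$ of $\langle Z_j,\Phi z\rangle$ modulo $2\pi$. Outside the exceptional event, $h_{q^*}$ labels $x$ correctly. By Markov's inequality, $\mathrm{err}_{\mathcal D}(h_{q^*})\le\alpha/8$ with probability at least $1-\beta/2$.

Condition on this event, and take $n\ge C(m+\ln(1/\beta))/(\alpha\varepsilon)$ for a large constant $C$. By Chernoff bounds over the $100^m$ candidates and Lemma 2, the following hold together with probability at least $1-\beta/2$. The classifier $h_{q^*}$ makes at most $\alpha n/4$ mistakes on $S$. Every candidate with error above $\alpha$ makes more than $\alpha n/2$ mistakes. The mechanism loses at most $\alpha n/4$ in utility. Hence the output has error at most $\alpha$. ∎

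## 5 Sample Complexity Lower Bounds

Throughout this section, $\mathcal A$ is an $(\varepsilon,\delta)$-DP $(\frac1{10},\frac1{10},\kappa)$-learner for $X$ with sample complexity $n$. Its expected error is at most $1/5$ on every distribution with ratio $\kappa$. We write $\mathrm{TV}$ for total variation distance.

### 5.1 The Hard Distributions

For $t\in\mathbb R$, let $Q_t$ be the distribution that outputs $\lfloor t\rfloor+1$ with probability $\sin^2(\frac\pi2(t-\lfloor t\rfloor))$ and outputs $\lfloor t\rfloor$ otherwise. It varies continuously with $t$, and it is a point mass when $t$ is an integer. For $\theta\in\mathbb R^N$, let $Q_\theta$ be the product of the $Q_{\theta_j}$.

Fix vectors $v_1,\dots,v_N\in\mathbb R^d$ and a finitely supported distribution $\nu$ on $\mathbb R^d$ such that
$$\Big\|\sum_ja_jv_j\Big\|\le1\ \text{ for all }a\in[-1,1]^N,\qquad\|w\|\ge\kappa+1\ \text{ for all }w\in\operatorname{supp}\nu.\tag{1}$$
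Define $\mathcal D_{z,\theta}$ as follows. Draw $\omega\sim Q_\theta$ and $w\sim\nu$, and set $x=z+\sum_j\omega_jv_j$. Output $(x,+1)$ or $(x+w,-1)$ with equal probability. By (1), this distribution has ratio $\kappa$, with center $z+\sum_j\theta_jv_j$.

Let $P_{z,\theta}$ be the law of $\mathcal A(S)$ for $S\sim\mathcal D_{z,\theta}^n$. In each application only finitely many points can occur as examples. We restrict all classifiers to this fixed finite set, so the laws $P_{z,\theta}$ live on a common finite space. By construction,
$$P_{z,\theta+e_j}=P_{z+v_j,\theta}.\tag{2}$$

Accuracy forces the output law to change under a long shift.

**Lemma 4.** *For all $z$ and $\theta$, $\ \mathbb E_{w\sim\nu}\mathrm{TV}(P_{z,\theta},P_{z+w,\theta})\ge1/5$.*

*Proof.* The expected error conditioned on either label is at most $2/5$. Draw a fresh $\omega\sim Q_\theta$ and evaluate the classifier at $z+w+\sum_j\omega_jv_j$. For each $w$, this is a random positive example of $\mathcal D_{z+w,\theta}$, so a classifier from $P_{z+w,\theta}$ accepts it with probability at least $3/5$. For $w\sim\nu$, it is a random negative example of $\mathcal D_{z,\theta}$, so a classifier from $P_{z,\theta}$ accepts it with probability at most $2/5$. ∎

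Privacy forces the output law to change slowly with a typical coordinate of $\theta$. For fixed $z$, define the *speed*
$$\rho_j(\theta)=\frac12\sum_h\left|\frac{\partial P_{z,\theta}(h)}{\partial\theta_j}\right|.$$
The law is continuous and piecewise smooth in $\theta_j$, so for every $L>0$,
$$\mathrm{TV}(P_{z,\theta},P_{z,\theta+Le_j})\le\int_0^L\rho_j(\theta+te_j)\,dt.\tag{3}$$

**Lemma 5.** *If no coordinate of $\theta$ is an integer, then $\frac1N\sum_j\rho_j(\theta)\le\pi n\left(\frac\varepsilon{\sqrt N}+\delta\right)$.*

*Proof.* Let $p_j=\sin^2(\frac\pi2(\theta_j-\lfloor\theta_j\rfloor))$. The coefficients of example $i$ are $\omega_{ij}=\lfloor\theta_j\rfloor+b_{ij}$, for independent $b_{ij}\sim\mathrm{Bernoulli}(p_j)$. Put
$$U_{ij}=\frac{b_{ij}-p_j}{\sqrt{p_j(1-p_j)}}.$$
These variables are independent, with mean $0$ and variance $1$. Since $dp_j/d\theta_j=\pi\sqrt{p_j(1-p_j)}$, differentiating the likelihood of the bits gives
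$$\frac{\partial P_{z,\theta}(h)}{\partial\theta_j}=\pi\sum_{i=1}^n\mathbb E\big[\mathbf 1\{\mathcal A(S)=h\}\,U_{ij}\big].$$
Let $\psi_j(h)\in\{\pm1\}$ be the sign of this derivative, and let $Y_i(h)=\frac1N\sum_j\psi_j(h)U_{ij}$. Then
$$\frac1N\sum_j\rho_j(\theta)=\frac\pi2\sum_{i=1}^n\mathbb E\,Y_i(\mathcal A(S)).\tag{4}$$

Let $S'$ be $S$ with example $i$ replaced by a fixed example. Then $\mathcal A(S')$ is independent of $(U_{ij})_j$. Hence $Y_i(\mathcal A(S'))$ has mean $0$ and second moment $1/N$.

Now condition on $S$ and on all the bits. The function $Y_i$ is then fixed, and it is bounded in magnitude by $R_i=\frac1N\sum_j|U_{ij}|$. Integrating the privacy inequality over the level sets of its positive and negative parts gives
$$\mathbb E\,Y_i^+(\mathcal A(S))\le e^\varepsilon\,\mathbb E\,Y_i^+(\mathcal A(S'))+\delta R_i,\qquad \mathbb E\,Y_i^-(\mathcal A(S))\ge e^{-\varepsilon}\,\mathbb E\,Y_i^-(\mathcal A(S'))-\delta R_i.$$
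Subtract and remove the conditioning. Since $\mathbb ER_i\le1$,
$$\mathbb E\,Y_i(\mathcal A(S))\le(e^\varepsilon-1)\,\mathbb E|Y_i(\mathcal A(S'))|+2\delta\le\frac{2\varepsilon}{\sqrt N}+2\delta.$$
Substituting into (4) proves the lemma. ∎

### 5.2 General Norms

We use correlated sampling in the following form.

**Lemma 6** (Kleinberg and Tardos, 2002)**.** *Given finitely many distributions $P_z$ on a finite set, there are jointly distributed $h_z\sim P_z$ such that, for all $z$ and $z'$,*
$$\mathrm{TV}(P_z,P_{z'})\le\Pr[h_z\ne h_{z'}]\le2\,\mathrm{TV}(P_z,P_{z'}).$$

**Theorem 4.** *Suppose $X$ has an $(\varepsilon,\delta)$-DP $(\frac1{10},\frac1{10},\kappa)$-learner with sample complexity $n$, where $\delta\le\frac1{200n}$. Then $X$ has a sketch of size $O(1)$ and approximation $O(\kappa(1+\varepsilon n)^2)$. Consequently, $c(X)=O(\kappa(1+\varepsilon n)^2)$.*

*Proof.* Let $N=\lceil(200\varepsilon n)^2\rceil$. Choose a lattice $\Gamma=\eta\mathbb Z^d$ so fine that every point of $\mathbb R^d$ is within distance $1/(4N)$ of it, and let $V=\eta\{0,\dots,M-1\}^d$. Define the finite sets
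$$\mathrm{Near}=\{v\in\Gamma:\|v\|\le1/N\},\qquad\mathrm{Far}=\{w\in V-V:\|w\|\ge\kappa+1\}.$$
Take $M$ large enough that $\mathrm{Far}$ is nonempty and that, for each $v\in\mathrm{Near}$, at least $99\%$ of the points $z\in V$ have $z+v\in V$.

For a partition $\mathcal H$ of $V$ and $a\in\Gamma$, let $f_{\mathcal H}(a)$ be the fraction of $z\in V$ for which $z+a$ is not in the part containing $z$. This includes the case $z+a\notin V$.

**Claim 4.1.** *For all distributions $\mu$ on $\mathrm{Near}$ and $\nu$ on $\mathrm{Far}$, some partition $\mathcal H$ has*
$$\mathbb E_{w\sim\nu}f_{\mathcal H}(w)-\mathbb E_{v\sim\mu}f_{\mathcal H}(v)\ge1/10.$$

We first deduce the theorem from the claim. Consider the finite game in which one player chooses $\mathcal H$, the other chooses $(v,w)\in\mathrm{Near}\times\mathrm{Far}$, and the payoff is $f_{\mathcal H}(w)-f_{\mathcal H}(v)$. By the minimax theorem, there are a distribution over partitions and a number $\tau$ such that $f=\mathbb Ef_{\mathcal H}$ is at most $\tau$ on $\mathrm{Near}$ and at least $\tau+1/10$ on $\mathrm{Far}$. Outside $V-V$ we have $f=1$. Thus $f(w)\ge\tau+1/10$ for every $w\in\Gamma$ with $\|w\|\ge\kappa+1$.

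Draw $\mathcal H$ from this distribution, and draw a uniform shift $u\in V$. Given $x$, round it to a nearest lattice point $\bar x$, and write $\bar x+u=\gamma+z$ with $\gamma\in M\Gamma$ and $z\in V$. Label $x$ by $\gamma$ together with the part of $\mathcal H$ containing $z$. Since $z$ is uniform in $V$, two points $x,x'$ receive different labels with probability exactly $f(\bar x'-\bar x)$. This is at most $\tau$ if $\|x-x'\|\le1/(2N)$, and at least $\tau+1/10$ if $\|x-x'\|>\kappa+2$.

Assigning an independent random bit to each possible label halves these probabilities. A constant number of independent repetitions therefore distinguishes the two cases with probability $0.9$. This is a sketch of size $O(1)$ and approximation $2N(\kappa+2)$, and Lemma 1 bounds $c(X)$.

*Proof of Claim 4.1.* Draw $v_1,\dots,v_N$ independently from $\mu$, and draw $\theta$ uniformly from $[0,1]^N$. Condition (1) holds by the triangle inequality. Let $\theta^0$ be $\theta$ with its last coordinate set to $0$, and write $P_z=P_{z,\theta^0}$.

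Under $Q_{\theta^0}$ the coefficient of $v_N$ is always zero. Hence the entire family $(P_z)_z$ is independent of $v_N$, and $v_N$ can serve as a fresh draw from $\mu$. By (2) and (3), for each $z\in V$,
$$\mathbb E\,\mathbb E_{v\sim\mu}\mathrm{TV}(P_z,P_{z+v})=\mathbb E\,\mathrm{TV}(P_{z,\theta^0},P_{z,\theta^0+e_N})\le\mathbb E\,\rho_N(\theta).$$
The pairs $(v_j,\theta_j)$ are i.i.d., and permuting them does not change $\mathcal D_{z,\theta}$. So all $N$ speeds have the same expectation, and Lemma 5 gives
$$\mathbb E\,\rho_N(\theta)\le\pi n\left(\frac\varepsilon{\sqrt N}+\delta\right)\le\frac\pi{100}.$$

Sample $(h_z)_{z\in V}$ as in Lemma 6, and partition $V$ according to the value of $h_z$. Counting the points that leave $V$,
$$\mathbb E\,\mathbb E_{v\sim\mu}f_{\mathcal H}(v)\le\frac1{100}+\frac{2\pi}{100}<\frac1{10}.$$
For $w\in\mathrm{Far}$, the point $z+w$ is separated from $z$ with probability at least $\mathrm{TV}(P_z,P_{z+w})$. This follows from Lemma 6 when $z+w\in V$, and it is trivial otherwise. Lemma 4 now gives $\mathbb E\,\mathbb E_{w\sim\nu}f_{\mathcal H}(w)\ge1/5$. Some outcome $\mathcal H$ attains at least the expected difference, which proves the claim and the theorem. ∎

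By Lemma 1, at any constant ratio the nuclear norm on $k\times k$ matrices requires $1+\varepsilon n=\Omega(k^{1/4}/\sqrt{\log k})$, and the earth mover's norm has no dimension-free private learner.

The same obstruction applies to counting near neighbors. Let $C_r(x)$ be the number of data points within distance $r$ of $x$.

**Corollary 6.** *Let $n$ exceed a sufficiently large constant, and let $\delta\le\frac1{200n}$. Suppose an $(\varepsilon,\delta)$-DP algorithm maps $n$ points of $X$ to a function $F$ such that, for each input and each fixed $x$, with probability at least $0.999$,*
$$\tfrac12C_1(x)-\tfrac n{100}\le F(x)\le2C_\kappa(x)+\tfrac n{100}.$$
*Then $c(X)=O(\kappa(1+\varepsilon n)^2)$.*

*Proof.* We build a learner for ratio $3\kappa$. Choose a dummy point uniformly from $1000$ points at mutual distances greater than $2\kappa$. Replace each positive example $x_i$ by $x_i/2$ and each negative example by the dummy. Compute $F$, and accept $x$ if $F(x/2)>n/100$. This is $(\varepsilon,\delta)$-DP.

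For a fixed negative $x$, we have $C_\kappa(x/2)=0$ unless the dummy is within distance $\kappa$ of $x/2$. So $x$ is misclassified with probability at most $0.002$. If more than $n/25$ examples are positive, a fixed positive point is misclassified with probability at most $0.001$. That many positives appear with probability at least $0.95$ when $\Pr[y=+1]\ge1/20$. Otherwise the positives contribute at most $1/20$ to the error.

By Markov's inequality, the error is at most $1/10$ with probability at least $0.9$, so Theorem 4 applies. ∎

### 5.3 Symmetric Norms

**Theorem 5.** *For a symmetric norm on $\mathbb R^d$, every $(\varepsilon,\delta)$-DP $(\frac1{10},\frac1{10},\kappa)$-learner has sample complexity*

*(a) $n=\Omega(\Lambda/(\kappa\varepsilon))$ if $\delta\le\varepsilon/\sqrt d$;*

*(b) $n=\Omega(\Lambda^2/(\kappa^2\varepsilon))$ if $\delta=0$.*

*Proof.* Let $k\le l$ attain the maximum defining $\Lambda$, and set $N=\lfloor l/k\rfloor$. Let $v_1,\dots,v_N$ be the indicator vectors of disjoint blocks of $k$ coordinates, divided by $\varphi(l)$. Each has norm $\lambda=\varphi(k)/\varphi(l)\le1$.

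Let $L=\lceil(\kappa+1)/\lambda\rceil$, and let $\nu$ be uniform on $\{Lv_1,\dots,Lv_N\}$. Then (1) holds. Since $L\le3\kappa/\lambda$ and $\Lambda\le\lambda\sqrt{2N}$,
$$L/\sqrt N\le5\kappa/\Lambda.\tag{5}$$
We take $z=0$ in both parts.

*Part (a).* By Lemma 4, (2) and (3), for almost every $\theta$,
$$\frac15\le\frac1N\sum_j\int_0^L\rho_j(\theta+te_j)\,dt.$$
Integrate over $\theta\in[0,M]^N$. All the shifted cubes lie in $[0,M+L]^N$, so Lemma 5 gives
$$\frac{M^N}5\le L\,(M+L)^N\,\pi n\left(\frac\varepsilon{\sqrt N}+\delta\right).$$
Let $M\to\infty$. Since $\delta\le\varepsilon/\sqrt N$, inequality (5) yields $n\ge\Lambda/(50\pi\kappa\varepsilon)$.

*Part (b).* We use an information argument in the style of Bar-Yossef et al. (2004). Draw $a$ uniformly from $[M]^N$, set $\theta=a+(\frac12,\dots,\frac12)$, and draw $h\sim P_{0,\theta}$. A fresh draw from $Q_\theta$ is $\omega=a+b$, where $b$ is uniform in $\{0,1\}^N$ and independent of $(a,h)$.

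Under pure privacy, any two output laws are within a factor $e^{\varepsilon n}$ of each other, so $I(a;h)\le\varepsilon n$. Since the bits $b_j$ are independent,
$$\sum_jI(b_j;h,\omega)\le I(b;h,\omega)=H(\omega\mid h)-H(a\mid h)\le N\ln\frac{M+1}M+\varepsilon n.\tag{6}$$

Conditioned on $b_j=1$, the law of $(h,\omega)$ is its law conditioned on $b_j=0$, with $\omega$ shifted by $e_j$. By Pinsker's inequality, these two laws are at total variation distance at most $\sqrt{2I(b_j;h,\omega)}$. By convexity, shifting the unconditional law by $e_j$ moves it by no more than this amount. Shifting it by $Le_j$ moves it by at most $L$ times as much.

For uniform $j$, the coefficient vectors $\omega$ and $\omega+Le_j$ describe a random positive example and a random negative example. Their probabilities of acceptance by $h$ differ by $1-2\,\mathbb E\,\mathrm{err}(h)\ge3/5$. Average over $j$, apply Cauchy–Schwarz and (6), and let $M\to\infty$ to obtain
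$$\frac35\le L\sqrt{\frac{2\varepsilon n}N}.$$
By (5), $n=\Omega(\Lambda^2/(\kappa^2\varepsilon))$. ∎

Applying part (b) to the learner of Theorem 3 shows that $c(X)=\Omega(\Lambda)$. Thus $c(\ell_p^d)\to\infty$ for $p>2$. By Theorem 4, balls in the infinite-dimensional space $\ell_p$ then have no private learner with $\delta\le\frac1{200n}$, at any sample size and any ratio.

## References

- Alon, Livni, Malliaris, Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- Andoni, Indyk, Mahabadi, Narayanan. Differentially private approximate near neighbor counting in high dimensions. NeurIPS 2023.
- Andoni, Krauthgamer, Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015. Numbering follows arXiv:1411.2577.
- Ashlagi, Livni, Moran, Waknine. Margin in abstract spaces. Preprint, 2026.
- Bar-Yossef, Jayram, Kumar, Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
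- Bassily, Mohri, Suresh. Differentially private learning with margin guarantees. NeurIPS 2022.
- Beimel, Nissim, Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
- Błasiok, Braverman, Chestnut, Krauthgamer, Yang. Streaming symmetric norms via measure concentration. STOC 2017.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, Sorrell. Stability is stable. STOC 2023.
- Bun, Livni, Moran. An equivalence between private classification and online prediction. FOCS 2020.
- Bun, Ullman, Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- Cai, Wang, Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. ICALP 2002.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
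- Dwork, Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Feldman, Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT 2014.
- Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.
- Indyk, Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.
- Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- Moran, Shlimovich, Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
- Nguyễn, Ullman, Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT 2020.
- Peter, Tsfadia, Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
- Rahimi, Recht. Random features for large-scale kernel machines. NIPS 2007.
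- G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
- Yu, Deng, Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893, 2026.

## A Proof of Lemma 3

Write $u=x-z$ and $u^i=x_i-z$. With absolute values and maxima taken coordinatewise, define
$$\bar u=\frac1{n_+}\sum_i|u^i|,\qquad f^+=|u|+6\bar u,\qquad f^-=\max\{|u|-6\bar u,0\}.$$
These vectors do not depend on the sketch. Since $\|\bar u\|\le1$, we have $\|f^+\|\le\|u\|+6$ and $\|f^-\|\ge\|u\|-6$.

**Good events.** We condition on four events.

*(i) The unit ball around $z$ lies in one cube, and if $x$ lies in another cube then $|s_0(x)-s_0(z)|>2\Delta$.*

The first part fails with probability at most $2d/G$. The second fails with probability at most $4\Delta/G\le1/G$, because the inner product of $\zeta$ with a nonzero integer vector is uniform modulo $1$.

*(ii) For each nonzero $v\in\{u,u^1,\dots,u^{n_+}\}$ and each $k\in K$,*
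$$\sum_{l\in I_k}\min\left\{1,\frac{\varphi(k)^2v_l^2}{\|v\|^2}\right\}\le2W.$$

For $l>k$, the definition of $\Lambda$ gives $(\varphi(k)v_l^*/\|v\|)^2\le\varphi(k)^2/\varphi(l)^2\le\Lambda^2k/l$. The sum over all of $[d]$ is therefore at most $k\Lambda^2(1+\ln d)$, and the sum over $I_k$ has mean at most $W$. By a Chernoff bound, each inequality fails with probability at most $e^{-W/3}\le e^{-T/3}$.

*(iii) For each $v\in\{u,u^1,\dots,u^{n_+}\}$, each $k\in K$ and each $l\in I_k$, at most $T/50$ rows $t$ are bad, where bad means*
$$\left|\chi_{k,t}(l)(Av)_{k,t,g_{k,t}(l)}-v_l\right|>\frac{\sigma\|v\|}{\varphi(k)}.$$

This is trivial for $v=0$. Otherwise, fix $I_k$ satisfying (ii). Each other sampled coordinate of magnitude above $\|v\|/\varphi(k)$ collides with $l$ with probability $1/B$. Apply a union bound to these coordinates, and Chebyshev's inequality to the signed sum of the rest. A row is then bad with probability at most $2W/(B\sigma^2)\le1/100$. The rows are independent, so each triple $(v,k,l)$ fails with probability at most $e^{-T/300}$.

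*(iv) For each $k\in K$ with $k>T$, the $T$-th largest entry of $f^+$ on $I_k$ is at most $(f^+)^*_{k/2}$, and that of $f^-$ is at least $(f^-)^*_{2k}$.*

In expectation, $I_k$ contains $T/2$ of the top $k/2$ positions of $f^+$. If $2k\le d$, it contains $2T$ of the top $2k$ positions of $f^-$ in expectation, and if $2k>d$ the second statement is trivial. By Chernoff bounds, each $k$ fails with probability at most $2e^{-T/6}$.

The total failure probability is at most $(2d+1)/G+8nd^2e^{-T/300}\le\beta_0$. Assume (i)–(iv), and fix any valid $q$.

**The cube test.** All positive examples have $s_0(x_i)=s_0(z)$, so $|q_0-s_0(z)|\le\Delta$. If $x$ lies in a different cube from $z$, then $\|x-z\|>1$ and $h_q$ rejects $x$, as required. From now on $x$ lies in the same cube as $z$. It passes the first test, and $Ax^\circ-Az^\circ=Au$ and $Ax_i^\circ-Az^\circ=Au^i$.

**Estimating the coordinates.** Let $\tau_k=(2+\|u\|)\sigma/\varphi(k)$. We show that
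$$|\hat u_{k,l}-u_l|\le6\bar u_l+\tau_k\qquad\text{for all }k\in K,\ l\in I_k.\tag{7}$$
Fix $k$ and $l$. By (iii), at most $6T/50$ rows are bad for more than a sixth of the vectors $u^i$. Discard these rows, and also the rows that are bad for $u$. More than half of the rows remain.

Take a remaining row $t$, and let $b=(k,t,g_{k,t}(l))$. Whichever side of $s_b(z)$ the number $q_b$ lies on, validity shows that at least a third of the indices $i$ satisfy
$$|q_b-s_b(z)|\le|(Au^i)_b|+\Delta.$$
For at least $n_+/6$ of these indices, the row is not bad. One of them has $|u^i_l|\le6\bar u_l$. Since $\Delta\le\sigma/\varphi(k)$, we obtain $|q_b-s_b(z)|\le6\bar u_l+2\sigma/\varphi(k)$.

The row is not bad for $u$ either, so $\chi_{k,t}(l)(s_b(x)-q_b)$ is within $6\bar u_l+\tau_k$ of $u_l$. Taking the median over rows proves (7).

**Estimating the norm.** By (7), $f^-_l-\tau_k\le|\hat u_{k,l}|\le f^+_l+\tau_k$. For $k\le T$ we have $I_k=[d]$, and for $k>T$ we use (iv). In both cases,
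$$(f^-)^*_{2k}-\tau_k\le a_k\le(f^+)^*_{\lceil k/2\rceil}+\tau_k.$$
We also have $a_1\ge(f^-)^*_1-\tau_1$. Consequently, for every $k\in K$ and $l\in J_k$,
$$(f^-)^*_{4l-3}-\tau_k\le a_k\le(f^+)^*_{\lceil l/2\rceil}+\tau_k.$$
An index $l$ that belongs to no $J_k$ has $4l-3>d$, so $(f^-)^*_{4l-3}=0$.

For any vector $f$, splitting the indices by parity shows that $\|(f^*_{\lceil l/2\rceil})_{l\le d}\|\le2\|f\|$. Splitting them modulo $4$ shows that $\|f\|\le4\|(f^*_{4l-3})_{l\le d}\|$. Also, $\|\sum_k\tau_k\mathbf 1_{J_k}\|\le\sum_k\tau_k\varphi(k)=(2+\|u\|)/16$. Therefore
$$\frac{\|u\|-6}4-\frac{2+\|u\|}{16}\ \le\ \Big\|\sum_ka_k\mathbf 1_{J_k}\Big\|\ \le\ 2(\|u\|+6)+\frac{2+\|u\|}{16}.$$
The right side is below $15$ when $\|u\|\le1$, and the left side is above $15$ when $\|u\|\ge100$. ∎
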